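# Scalar Outcomes Are Least Favorable in Function-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized regression with Hilbert space valued outcomes is known to attain the same rates as its scalar counterpart. We ask whether it also attains the same error probabilities, for each fixed design and sample size. It is shown that the largest of any family of linear contrasts of Gaussian functional errors exceeds a threshold with no greater probability than for scalar errors of the same total variance, whenever the scalar probability is at most $0.083$. Equality holds only for covariance operators of rank one. This extends the Székely–Bakirov inequality from one Gaussian quadratic form to the supremum of a weighted chi-square process, with no loss of constants. Consequently, at these levels, the function-on-scalar lasso recovers all signals above a given strength with at least the probability of the scalar lasso, and its adaptive version has a finite sample oracle property. Scalar post-selection critical values also remain valid for functional outcomes, whatever the dependence within curves.

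## 1 Introduction

Genetic studies often regress a curve or an image on many correlated markers. The correlation between markers is visible in the design matrix. For a scalar outcome it can be accounted for exactly, by simulating the largest of the relevant Gaussian contrasts. For a functional outcome the distribution of this maximum also depends on infinitely many eigenvalues of the error covariance. It would be convenient if the scalar calculation could be used without change.

Barber, Reimherr and Schill (2017) introduced the function-on-scalar lasso, FSL, and showed that it converges at the scalar rate. Fan and Reimherr (2017) added data driven weights, obtaining AFSL, and studied its oracle property. They stress that their rates are the scalar ones in every separable Hilbert space. Their simulations suggest something more. At a fixed total variance, selection tends to deteriorate as the error curves become more strongly correlated in time, that is, as they come to resemble a single random number. We therefore ask whether scalar errors are exactly the worst case, design by design.

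The answer is known for a single contrast. Székely and Bakirov (2003) proved that among nonnegative quadratic forms in centered Gaussian variables with expectation one, $\chi_1^2$ has the largest upper $\alpha$ quantile for $\alpha\le0.215$. Related monotonicity results are due to Bakirov (1995) and Roosta-Khorasani and Székely (2015). This theory concerns sums of independent gamma variables, a structure which is lost on taking a maximum of correlated forms.

For such maxima, the general tools we know of all lose something. A union bound ignores the correlation in the design. The inequality of Chevet (1978) and Gordon (1985) accounts for it, but adds a term which does not vanish as the covariance approaches rank one. Jensen's inequality compares convex moments, and the usual passage from moments to tails costs a constant factor, as in Pinelis (1994). We are not aware of an earlier exact comparison for general designs.

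We make three contributions. (1) We prove that rank one covariances maximize the tail probability for every family of contrasts, at all levels up to $0.083$. (2) We deduce finite sample selection guarantees for FSL and AFSL, whose error probability is that of the scalar lasso on the same design. (3) We show that scalar tuning parameters and post-selection constants carry over to every Hilbert space. The main new ingredient is an integral inequality for planar sets. It handles covariances close to rank one, where no constant factor can be spared.

Section 2 sets out the model and Section 3 states the comparison inequality. Section 4 treats variable selection, and Section 5 treats tuning and inference. Open problems are listed in Section 6, and the proofs are in the Appendix.

## 2 Background

Throughout, $\mathcal H$ is a real separable Hilbert space with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm.

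**Assumption 1.** The outcomes satisfy
$$Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\varepsilon_n,\qquad 1\le n\le N,$$
where $\mathbf X=\{X_{ni}\}$ is deterministic and $\beta_i^\star\in\mathcal H$. The $\varepsilon_n$ are i.i.d. centered Gaussian elements of $\mathcal H$ with covariance operator $C$ and total variance $\sigma^2=\operatorname{tr}C=E\|\varepsilon_n\|^2>0$.

We write $X_{(i)}$ for the $i$th column of $\mathbf X$, and $a^\top\varepsilon=\sum_n a_n\varepsilon_n\in\mathcal H$ for $a\in\mathbb R^N$. The *scalar model* has the same design, $\mathcal H=\mathbb R$, and $N(0,\sigma^2)$ errors.

Given $\lambda>0$ and positive weights $w_i$, consider minimizing
$$\frac12\sum_{n=1}^N\Big\|Y_n-\sum_i X_{ni}\beta_i\Big\|^2+\lambda\sum_{i=1}^I w_i\|\beta_i\|.\tag{1}$$
FSL uses $w_i=1$. AFSL uses a second tuning parameter and the weights $\tilde w_i=\|\tilde\beta_i\|^{-1}$, where $\tilde\beta$ is the FSL estimate. Predictors with $\tilde\beta_i=0$ are removed.

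Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Let $g$ be standard normal in $\mathbb R^N$. Put
$$q(x)=P(|Z|>x),\qquad \alpha_0=q(\sqrt3)=0.0832\ldots$$

## 3 A Comparison Inequality

Our main result places no condition on the number of contrasts, their lengths or their correlations.

**Theorem 1.** *Let Assumption 1 hold. Let $A\subset\mathbb R^N$ and $x>0$, and suppose that*
$$\alpha:=P\Big(\sup_{a\in A}|a^\top g|>x\Big)\in(0,\alpha_0].$$
*Then*
$$P\Big(\sup_{a\in A}\|a^\top\varepsilon\|>\sigma x\Big)\le\alpha,$$
*with equality if and only if $C$ has rank one.*

Applying the theorem to finite sets of indices and passing to the limit gives a statement about Gaussian processes.

**Corollary 1.** *Let $f,f_1,f_2,\dots$ be i.i.d. centered Gaussian processes on a countable set $T$, and let $c_k\ge0$ sum to one. If $P(\sup_T|f|>x)\le\alpha_0$, then*
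$$P\Big(\sup_T\sum_k c_kf_k^2>x^2\Big)\le P\Big(\sup_T f^2>x^2\Big).$$

There is also a geometric form. Let $K\subset\mathbb R^N$ be closed, convex and symmetric, with $P(g\in K)\ge1-\alpha_0$, and let $g_k$ be independent copies of $g$. Take $A$ to be the polar of $K$. Then the whole random ellipsoid $\{\sum_k\sqrt{c_k}\,y_kg_k:\sum_k y_k^2\le1\}$ is at least as likely to lie in $K$ as the single point $g$.

**Example 1 (Orthogonal Design).** If the vectors in $A$ are orthogonal, the $a^\top\varepsilon$ are independent. The inequality then follows by applying the Székely–Bakirov theorem to each of them. The new content of Theorem 1 concerns correlated contrasts.

**Example 2 (Large Levels).** Some bound on $\alpha$ is needed, as is already known for a single contrast. Let $A$ consist of one unit vector and let $C$ have two equal nonzero eigenvalues. The functional probability is $e^{-x^2}$. At $x^2=1.53$ it equals $0.2165$, while $q(x)=0.2161$. Thus $\alpha_0$ cannot be replaced by $0.217$.

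**Example 3 (Exchanging the Supremum and the Sum).** In Corollary 1, write $\xi_k=\sup_T|f_k|$. It is tempting to bound the supremum by $\sum_kc_k\xi_k^2$, but this variable does not satisfy the inequality. For $\xi=\max(|Z|,\,r|g|/\sqrt N)$ with $r<x$, let $N\to\infty$ and then $r\uparrow x$. We get $P(\xi>x)\to q(x)$, whereas
$$P\big((\xi_1^2+\xi_2^2)/2>x^2\big)\to2q(x)-q(x)^2.$$

## 4 Oracle Property

Fix a support $\mathcal S$, of size $I_0$, whose columns form a matrix $\mathbf X_1$ of full column rank. Fix also $b>0$, $\lambda>0$ and deterministic weights $w_i\in(0,\infty)$. Let
$$\mathcal B_{\mathcal H}(b)=\{\beta\in\mathcal H^I:\ \|\beta_i\|\ge b\text{ for }i\in\mathcal S,\ \ \beta_i=0\text{ for }i\notin\mathcal S\}.$$

**Definition 1.** For a given realization of the errors, $\beta^\star\in\mathcal B_{\mathcal H}(b)$ is *recovered* if every minimizer $\hat\beta$ of (1), computed from $Y=\mathbf X\beta^\star+\varepsilon$, vanishes outside $\mathcal S$ and satisfies $\langle\hat\beta_i,\beta_i^\star\rangle>0$ on $\mathcal S$.

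For $\mathcal H=\mathbb R$ this is sign recovery. Let $\alpha_{\rm sc}$ be the probability, in the scalar model, that some member of $\mathcal B_{\mathbb R}(b)$ is not recovered.

**Theorem 2.** *Let Assumption 1 hold and suppose that $\alpha_{\rm sc}\le\alpha_0$. Then there is an event of probability at least $1-\alpha_{\rm sc}$ on which every member of $\mathcal B_{\mathcal H}(b)$ is recovered.*

The bound is attained by $\mathcal H=\mathbb R$, so it is the exact worst case over all Hilbert spaces and all covariance operators of trace $\sigma^2$. The design, tuning parameter and signal strength are the same in the two problems. If the weights come from an independent pilot sample, the theorem applies conditionally on them.

We can also treat weights computed from the same data. The oracle estimate $\hat\beta_O$ equals $(\mathbf X_1^\top\mathbf X_1)^{-1}\mathbf X_1^\top Y$ on $\mathcal S$ and zero elsewhere.

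**Corollary 2.** *Under the conditions of Theorem 2 with $w_i=1$, the following holds with probability at least $1-\alpha_{\rm sc}$, simultaneously for all $\beta^\star\in\mathcal B_{\mathcal H}(2b)$ and $0<\lambda'\le\lambda b$. The AFSL estimate $\hat\beta$, with first stage parameter $\lambda$ and second stage parameter $\lambda'$, has support $\mathcal S$ and*
$$\max_i\|\hat\beta_i-\hat\beta_{O,i}\|\le\lambda'/\lambda .$$

Along any sequence with $\alpha_{\rm sc}\to0$ and $\lambda'/\lambda=o((NI_0)^{-1/2})$, this gives the functional oracle property as defined by Fan and Reimherr (2017). Both $\mathcal H$ and $C$ may vary with $N$. The hypothesis does restrict the design, since $\alpha_{\rm sc}<1$ forces the irrepresentable condition of Zhao and Yu (2006) for every sign pattern.

## 5 Tuning and Post-Selection Inference

For a finite set $A$ containing a nonzero vector, let $Q_\alpha(A)$ be the upper $\alpha$ quantile of $\max_{a\in A}|a^\top g|$. It can be simulated from $A$ alone.

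FSL returns the empty model exactly when $\max_i\|X_{(i)}^\top Y\|\le\lambda$. For scalar outcomes, the null quantile of this maximum is the quantile universal threshold of Giacobino et al. (2017). Theorem 1 immediately gives the following.

**Corollary 3.** *Let $\beta^\star=0$, $\mathbf X\neq0$ and $0<\alpha\le\alpha_0$. With $\lambda=\sigma Q_\alpha(\{X_{(1)},\dots,X_{(I)}\})$, FSL selects some predictor with probability at most $\alpha$. No smaller $\lambda$ has this property for all $\mathcal H$ and all $C$ of trace $\sigma^2$.*

Next fix a nonempty family of nonempty submodels $M$, each of full column rank. For $i\in M$, let $a_{i,M}^\top Y$ be the least squares coefficient of predictor $i$ in $M$. Its target is $a_{i,M}^\top EY$. The number $K_\alpha=Q_\alpha(\{a_{i,M}/|a_{i,M}|\})$ is the known variance post-selection constant of Berk et al. (2013). Applying Theorem 1 to this set of vectors yields the next result.

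**Corollary 4.** *For $0<\alpha\le\alpha_0$ and any data dependent choice $\hat M$ from the family,*
$$P\Big(\|a_{i,\hat M}^\top(Y-EY)\|\le\sigma K_\alpha|a_{i,\hat M}|\ \text{ for all }i\in\hat M\Big)\ge1-\alpha.$$

For instance, $\hat M$ may come from AFSL tuned by BIC, and it need not be the true model. The same argument covers the two-sided, known variance critical values of Tukey, Dunnett and Scheffé.

Corollaries 3 and 4 need only an upper bound on $\sigma$. Let $\hat\sigma^2$ be the residual mean square of a prespecified correct model with $\nu$ residual degrees of freedom. Lemma 1 of Laurent and Massart (2000) gives
$$P\big(\hat\sigma^2\le\sigma^2(1-2\sqrt{y/\nu})\big)\le e^{-y},\qquad 0<y<\nu/4.$$
Hence replacing $\sigma$ by $\hat\sigma(1-2\sqrt{y/\nu})^{-1/2}$ adds at most $e^{-y}$ to the error probability.

## 6 Conclusion and Future Work

We have shown that the agreement between functional and scalar rates reflects an exact inequality. At levels up to $0.083$, and for every design, the largest functional contrast has no heavier a tail than the largest scalar contrast.

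Several questions remain. We have not found the largest admissible level. It lies between $0.083$ and $0.217$, and the Székely–Bakirov value is the natural candidate. We do not know whether the comparison remains exact after studentizing, or whether it holds for Banach space norms, which would give simultaneous bands. Finally, Theorem 2 compares the probabilities of recovering a whole class of signals at once. We do not know whether the worst single functional signal is also no harder than the worst single scalar signal.

## Appendix A. Proofs

We first collect four lemmas, then prove Theorem 1, and finally derive the results of Section 4.

### A.1 Theorem 1: Preliminary

Since $0<\alpha<1$, the set $A$ is bounded and contains a nonzero vector. We may take it to be compact. Define $u\ge\sqrt3$ by $q(u)=\alpha$, and put $t=u^2$. After rescaling $\varepsilon$ and $A$, we may assume that $\sigma=1$ and $x=u$.

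Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C$, padded with zeros if necessary, so that $\sum_kc_k=1$. The Karhunen–Loève expansion gives independent copies $g_k$ of $g$ such that
$$V:=\sup_{a\in A}\|a^\top\varepsilon\|^2=\sup_{a\in A}\sum_kc_k(a^\top g_k)^2.$$
Define also
$$\xi=\sup_{a\in A}|a^\top g_1|,\qquad V_\eta=\sup_{a\in A}\big\{(1-\eta)(a^\top g_1)^2+\eta(a^\top g_2)^2\big\}.$$
Thus $P(\xi>u)=q(u)=\alpha$. If $c_1=1$, then $V=\xi^2$ and equality holds. We must show that $P(V>t)<\alpha$ when $c_1<1$.

We use two published results. Part (i) below is the S-inequality of Latała and Oleszkiewicz (1999). Part (ii) is the inequality of Ehrhard (1983), applied to sublevel sets. See also Theorems 5.1 and 3.1 of Latała (2002).

**Lemma 1.** *Let $\zeta$ be a centered Gaussian element of a separable Banach space.*

*(i) Let $p$ be a continuous seminorm with $P(p(\zeta)>y)=q(v)$, where $y,v>0$. Then $P(p(\zeta)>\kappa y)\le q(\kappa v)$ for $\kappa\ge1$, and the reverse inequality holds for $0<\kappa\le1$.*

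*(ii) If $G$ is continuous and convex, then $\tau\mapsto\Phi^{-1}(P(G(\zeta)\le\tau))$ is concave.*

By part (i), $P(\xi>v)\le q(v)$ for all $v\ge u$. Therefore
$$E\chi(\xi)\le E\chi(|Z|)\quad\text{for every continuous nondecreasing }\chi\text{ vanishing on }[0,u].\tag{2}$$
We also use that $R(y)=y\bar\Phi(y)/\varphi(y)$ is increasing on $[0,\infty)$. Indeed, $R'(y)=(1+y^2)\bar\Phi(y)/\varphi(y)-y$, which is positive by the standard lower bound on Mills' ratio.

The next lemma improves Markov's inequality for $V$ by a factor of $7/3$. Its proof uses the convex transformation order of van Zwet (1964). Comparisons of this kind between quantiles and tail means are studied by Li and Wang (2023).

**Lemma 2.** *If $P(V>t)\ge\alpha$, then $E(V-s)_+\ge\frac73\alpha(t-s)$ for all $s<t$.*

*Proof.* The function $\Phi^{-1}(P(V\le\tau))$ is finite on $(0,\infty)$, with limits $-\infty$ and $+\infty$ at the endpoints. It is concave by Lemma 1(ii), and hence strictly increasing. Its inverse $F$ is convex and increasing, and $V$ has the law of $F(Z)$.

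Put $p=7\alpha/3<1/2$. Define $\psi$ on $[0,\infty)$ by $\bar\Phi(\psi(y))=2p\bar\Phi(y)$. Then $\psi(y)\ge y$ and $\psi'(y)=2p\varphi(y)/\varphi(\psi(y))$, so
$$(\log\psi')'(y)=\psi(y)\psi'(y)-y=\frac{\varphi(y)}{\bar\Phi(y)}\{R(\psi(y))-R(y)\}\ge0 .$$
Thus $\psi$ is convex, and so is $F\circ\psi$.

The variable $\psi(|Z|)$ has the law of $Z$ conditioned on $Z>\psi(0)$, an event of probability $p$. By Jensen's inequality,
$$E(V-s)_+\ge p\{EF(\psi(|Z|))-s\}\ge p(t'-s),\qquad t'=F\big(\psi(\sqrt{2/\pi})\big).$$
Finally, $P(V>t')=p\,q(\sqrt{2/\pi})<0.426\,p<\alpha$, so $t'>t$. $\square$

The following lemma reduces the calculation of convex moments to two eigenvalues.

**Lemma 3.** *Let $c_1<1$ and $s\in\mathbb R$.*

*(i) With $\eta=1-c_1$, we have $E[(V-s)_+\mid g_1]\le E[(V_\eta-s)_+\mid g_1]$.*

*(ii) If $c_1\le3/4$, then $E(V-s)_+\le E(V_{1/4}-s)_+$.*

*Proof.* For fixed $g_1,g_2,\dots$, the quantity $(V-s)_+$ is a supremum of affine functions of the sequence $c$. Let $e_k$ be the coordinate sequences. Part (i) follows from Jensen's inequality and the representation
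$$c=\sum_{k\ge2}\frac{c_k}{\eta}\{(1-\eta)e_1+\eta e_k\}.$$

If $1/2<c_1\le3/4$, part (ii) follows from (i), because $(1-\eta,\eta)$ is a mixture of $(3/4,1/4)$ and $(1/4,3/4)$.

If $c_1\le1/2$, partition $[0,1)$ into half-open intervals of lengths $c_k$. Let $U$ be uniform on $[0,1)$ and independent of the $g_k$. Let $j$ and $k$ index the intervals containing $U$ and $U+1/2$ modulo one. Then $j\ne k$ and $E(\frac34e_j+\frac14e_k)=c$, so Jensen's inequality applies again. $\square$

The last lemma is deterministic. Let $\mathbb T=\mathbb R/\pi\mathbb Z$ be the circle of undirected directions in the plane. Write $n_\theta=(\cos\theta,\sin\theta)$ and $n_\theta^\perp=(-\sin\theta,\cos\theta)$.

**Lemma 4.** *Let $K\subset\mathbb R^2$ be compact and nonempty, and let $u>0$ and $0<\rho<1$. For $\theta\in\mathbb T$ define*
$$h(\theta)=\max_{z\in K}|z^\top n_\theta|,\qquad D(\theta)=\max_{z\in K}\big((z^\top n_\theta)^2+\rho(z^\top n_\theta^\perp)^2-u^2\big)_+ .$$
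*Then*
$$\int_{\{h\le u\}}D\,d\theta\le\frac{9\rho^2}{16(1-\rho)u}\int_{\mathbb T}h\,(h^2-u^2)_+\,d\theta .$$

*Proof.* Points with $|z|\le u$ contribute nothing to $D$. The claim is therefore trivial if the open set $\{h>u\}$ is empty, and it is also trivial if this set is all of $\mathbb T$. Otherwise the set is a countable union of disjoint open arcs $\Gamma$. We will charge the left side to these arcs.

A point $z\in K$ with $r=|z|>u$ and direction $\theta_z$ has $|z^\top n_\theta|>u$ exactly on the open arc with center $\theta_z$ and half-length $\gamma=\arccos(u/r)$. This arc lies in one $\Gamma$, to which we assign $z$. Write $\ell=r\sin\gamma=\sqrt{r^2-u^2}$.

Among the points assigned to $\Gamma$ there is one of largest norm. To see this, note that they all satisfy $|z|\le h(\theta_z)\le\max_\Gamma h$. The maximum is attained because $h=u$ on the boundary of $\Gamma$. A point of $K$ realizing it is assigned to $\Gamma$ and has norm at least $\max_\Gamma h$. Denote the parameters of this point by $r_\Gamma,\gamma_\Gamma,\ell_\Gamma$.

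Now suppose that $h(\theta)\le u$, and let $z$ be assigned to $\Gamma$. Let $\delta$ be the distance in $\mathbb T$ from $\theta$ to $\Gamma$, and $d$ the distance from $\theta$ to $\theta_z$. Then $\gamma+\delta\le d\le\pi/2$, and hence
$$(z^\top n_\theta)^2+\rho(z^\top n_\theta^\perp)^2-u^2=\ell^2-(1-\rho)r^2\sin^2d\le k(\ell,\delta),$$
where
$$k(\ell,\delta)=\big(\ell^2-(1-\rho)r^2\sin^2(\gamma+\delta)\big)_+=\ell^2\Big(1-(1-\rho)\big(\cos\delta+\tfrac u\ell\sin\delta\big)^2\Big)_+ .$$
The last expression is nondecreasing in $\ell$, so we may replace $\ell$ by $\ell_\Gamma$. The complement of $\Gamma$ is an arc of length at most $\pi-2\gamma_\Gamma$. Bounding the maximum over arcs by a sum, we obtain
$$\int_{\{h\le u\}}D\,d\theta\le\sum_\Gamma2\int_0^{\pi/2-\gamma_\Gamma}k(\ell_\Gamma,\delta)\,d\delta.\tag{3}$$

Fix $\Gamma$ and drop the subscript. Substitute $y=1-(r/u)^2\cos^2(\gamma+\delta)$, which runs from $0$ to $1$. Then $r^2\sin^2(\gamma+\delta)=\ell^2+u^2y$. With $y_0=\rho\ell^2/\{(1-\rho)u^2\}$, this gives
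$$k=(1-\rho)u^2(y_0-y)_+,\qquad \frac{dy}{d\delta}=\frac2u\sqrt{(1-y)(\ell^2+u^2y)}\ge\frac{2\ell}u\sqrt{1-y}.$$
We claim that
$$\int_0^1\frac{(y_0-y)_+}{\sqrt{1-y}}\,dy\le\frac34y_0^2 .$$
For $y_0\le1$, the substitution $y=y_0v$ bounds the integral by $y_0^2\int_0^1\sqrt{1-v}\,dv=\frac23y_0^2$. For $y_0\ge1$, the integral equals $2y_0-\frac43=\frac34y_0^2-\frac34(y_0-\frac43)^2$. This proves the claim. The term for $\Gamma$ in (3) is therefore at most
$$\frac{(1-\rho)u^3}{\ell}\cdot\frac34y_0^2=\frac{3\rho^2\ell^3}{4(1-\rho)u}.\tag{4}$$

On the other hand, the point of largest norm alone gives
$$\int_\Gamma h(h^2-u^2)_+\,d\theta\ge\int_{-\gamma}^{\gamma}r\cos\theta\,(\ell^2-r^2\sin^2\theta)\,d\theta=\frac43\ell^3 .$$
Insert this in (4) and sum over the disjoint arcs. $\square$

### A.2 Theorem 1: Proof

Suppose that $c_1<1$ and $P(V>t)\ge\alpha$. We derive a contradiction in each of two ranges of $c_1$.

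**Step 1, $c_1\le3/4$:** Put $s=3t/4$. Lemmas 2 and 3(ii) give
$$\tfrac7{12}\,t\,q(\sqrt t)\le E(V_{1/4}-s)_+.\tag{5}$$
To bound the right side, let $\chi(y)=2y\sqrt{(y^2-s)_+}$. The substitution $v=r\sin\theta$ gives the Abel-type identity
$$(r^2-s)_+=\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(r\cos\theta)\,d\theta,\qquad r\ge0.$$
Apply it to the length of the planar vector $(\frac{\sqrt3}2a^\top g_1,\frac12a^\top g_2)$, and move the supremum over $a$ inside the integral. This yields
$$(V_{1/4}-s)_+\le\frac1\pi\int_0^\pi\chi\Big(\sup_{a\in A}|a^\top G_\theta|\Big)d\theta,\qquad G_\theta=\tfrac{\sqrt3}2g_1\cos\theta+\tfrac12g_2\sin\theta .$$

The vector $G_\theta$ has the law of $\sqrt{\mu_\theta/2}\,g$, where $\mu_\theta=1+\frac12\cos2\theta\le\frac32$. The function $y\mapsto\chi(y\sqrt{\mu_\theta/2})$ thus vanishes on $[0,u]$, and (2) applies to it. For $\mu>0$, a direct calculation gives
$$E\chi\big(|Z|\sqrt{\mu/2}\big)=\frac{2e^{-s/\mu}}{\sqrt{\pi\mu}}\int_0^\infty\sqrt v\,e^{-v/\mu}\,dv=\mu e^{-s/\mu}.$$
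Together with (5), this shows that
$$\tfrac7{12}\,t\,q(\sqrt t)\le B(t):=\frac1\pi\int_0^\pi\mu_\theta\exp\Big(-\frac{3t}{4\mu_\theta}\Big)d\theta.\tag{6}$$

We show that (6) is false for every $t\ge3$. Multiply both sides by $e^{t/2}$. The left side becomes a positive constant times $\sqrt t\,R(\sqrt t)$, which is increasing. The right side becomes nonincreasing, since $\mu_\theta\le3/2$. It therefore suffices to consider $t=3$.

At $t=3$ the left side of (6) is $\frac74q(\sqrt3)>0.145$. For the right side, let $f(\mu)=\mu e^{-9/(4\mu)}$. With $y=9/(4\mu)$ we have $f''(\mu)=\frac49y^3e^{-y}\le12e^{-3}$. For uniform $\theta$, the variable $\mu_\theta$ has mean $1$ and variance $1/8$. Taylor's theorem gives
$$B(3)\le e^{-9/4}+\tfrac34e^{-3}<0.143 .$$
This contradicts (6).

**Step 2, $3/4<c_1<1$:** Put $\eta=1-c_1\in(0,1/4)$ and $s=(1-\eta)t$, and define
$$J=E\big[(V_\eta-s)_+\mathbf 1\{\xi\le u\}\big].$$
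We bound $J$ from below and from above.

Since $\sqrt V$ is a continuous seminorm of $\varepsilon\in\mathcal H^N$ and $P(V>t)\ge q(\sqrt t)$, Lemma 1(i) gives $P(V>\tau)\ge q(\sqrt\tau)$ for $0<\tau\le t$. Splitting according to whether $\xi>u$, and using Lemma 3(i), we get
$$\int_s^tq(\sqrt\tau)\,d\tau\le E\min\{(V-s)_+,\,t-s\}\le(t-s)\alpha+J.$$
The function $q(\sqrt\tau)$ is convex. At $\tau=t$ it has value $\alpha$ and derivative $-\varphi(u)/u$. Since $t-s=\eta t$ and $t\ge3$, it follows that
$$J\ge\frac{\eta^2t^2}2\,\frac{\varphi(u)}u\ge\frac92\,\eta^2\,\frac{\varphi(u)}u.\tag{7}$$

For the upper bound, apply Lemma 4 with
$$K=\{(a^\top g_1,a^\top g_2):a\in A\},\qquad\rho=\frac\eta{1-\eta}.$$
Here $h(0)=\xi$ and $(1-\eta)D(0)=(V_\eta-s)_+$. Rotating the pair $(g_1,g_2)$ preserves its law, so the law of $(h(\theta),D(\theta))$ does not depend on $\theta$. Taking expectations in Lemma 4 gives
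$$J\le\frac{9(1-\eta)\rho^2}{16(1-\rho)u}\,E\big[\xi(\xi^2-u^2)_+\big].$$
By (2), the last expectation is at most $2\int_u^\infty y(y^2-u^2)\varphi(y)\,dy=4\varphi(u)$. Also $(1-\eta)\rho^2/(1-\rho)=\eta^2/(1-2\eta)$. Since $\eta<1/4$,
$$J\le\frac94\,\frac{\eta^2}{1-2\eta}\,\frac{\varphi(u)}u<\frac92\,\eta^2\,\frac{\varphi(u)}u .$$
This contradicts (7) and completes the proof. $\square$

### A.3 Proof of Theorem 2 and Corollary 2

We use the subgradient construction of Zhao and Yu (2006) and Wainwright (2009), which Fan and Reimherr (2017) carry out in Hilbert spaces. The point is that its sufficient condition is also necessary in the scalar model, up to a null set.

Let $\Omega=(\mathbf X_1^\top\mathbf X_1)^{-1}$. For $i\in\mathcal S$ and $j\notin\mathcal S$, put $\vartheta_j=\Omega\mathbf X_1^\top X_{(j)}$ and define
$$a_i=\mathbf X_1\Omega e_i,\qquad m_i=b-\lambda\sum_{k\in\mathcal S}|\Omega_{ik}|w_k,$$
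$$a_j=X_{(j)}-\mathbf X_1\vartheta_j,\qquad m_j=\lambda w_j-\lambda\sum_{k\in\mathcal S}|\vartheta_{jk}|w_k .$$
Restricted to coefficients supported in $\mathcal S$, the objective (1) is strongly convex. Let $\check\beta$ be its minimizer there. The subgradient equations provide $v_k\in\mathcal H$ with $\|v_k\|\le1$, equal to $\check\beta_k/\|\check\beta_k\|$ when $\check\beta_k\ne0$, such that
$$\check\beta_i-\beta_i^\star=a_i^\top\varepsilon-\lambda\sum_{k\in\mathcal S}\Omega_{ik}w_kv_k,\tag{8}$$
$$X_{(j)}^\top(Y-\mathbf X\check\beta)=a_j^\top\varepsilon+\lambda\sum_{k\in\mathcal S}\vartheta_{jk}w_kv_k.\tag{9}$$

**Step 1, sufficiency in every space:** Let
$$\mathcal E=\{\|a_i^\top\varepsilon\|<m_i\text{ for all }1\le i\le I\}.$$
On $\mathcal E$, for every $\beta^\star\in\mathcal B_{\mathcal H}(b)$, the norm of (8) is less than $b$. Hence $\langle\check\beta_i,\beta_i^\star\rangle>0$ on $\mathcal S$. The norm of (9) is less than $\lambda w_j$, so $\check\beta$ minimizes (1) without restriction.

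All minimizers have the same residuals, by strict convexity of the loss in the fitted values. The strict bound on (9) then forces each of them to vanish outside $\mathcal S$, and so to equal $\check\beta$. Thus on $\mathcal E$ every member of the class is recovered.

**Step 2, necessity for scalars:** Let $\mathcal H=\mathbb R$, and suppose that every member of the class is recovered. Taking $\beta^\star=bv$ shows that (8) and (9) describe a minimizer of (1) for each $v\in\{-1,1\}^{\mathcal S}$. Maximizing the absolute value of (9) over $v$ gives $|a_j^\top\varepsilon|\le m_j$ for $j\notin\mathcal S$.

For $i\in\mathcal S$, choose $v$ so that $v_ia_i^\top\varepsilon=-|a_i^\top\varepsilon|$ and $v_iv_k\Omega_{ik}=|\Omega_{ik}|$ for all $k$. This is possible because $\Omega_{ii}>0$. Then $v_i\check\beta_i>0$ gives $|a_i^\top\varepsilon|<m_i$.

We also rule out the case $a_j=0$ and $m_j=0$ for some $j\notin\mathcal S$. In that case choose $v$ with $v_k\vartheta_{jk}=|\vartheta_{jk}|$ for all $k$. For small $\delta>0$, subtracting $\delta\vartheta_j$ from $\check\beta$ on $\mathcal S$ and setting coordinate $j$ equal to $\delta$ changes neither the fit nor the penalty. This contradicts recovery.

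When $a_j\ne0$, the event $|a_j^\top\varepsilon|=m_j$ has probability zero. Hence, in the scalar model, $\mathcal E$ agrees up to a null set with the event that all members of the class are recovered.

**Step 3, comparison:** Since $\alpha_{\rm sc}<1$, all the $m_i$ are positive, and
$$\alpha_{\rm sc}=P\Big(\max_i|a_i^\top g|/m_i>1/\sigma\Big).$$
If $\alpha_{\rm sc}=0$, all the $a_i$ vanish and $\mathcal E$ is certain. Otherwise apply Theorem 1 with $A=\{a_i/m_i\}$ and $x=1/\sigma$. Each event $\|a_i^\top\varepsilon\|=m_i$ is null, so $P(\mathcal E)\ge1-\alpha_{\rm sc}$ in the functional model. This proves Theorem 2. $\square$

**Proof of Corollary 2:** Work on $\mathcal E$ with $w_i=1$. By Step 1, the FSL estimate has support $\mathcal S$ and satisfies $\|\tilde\beta_i-\beta_i^\star\|<b$ there. Hence $\tilde w_i<1/b$ on $\mathcal S$, and all other predictors are removed.

Since $\hat\beta_{O,i}=\beta_i^\star+a_i^\top\varepsilon$, equation (8) for the second stage gives, for $i\in\mathcal S$,
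$$\|\hat\beta_i-\hat\beta_{O,i}\|\le\frac{\lambda'}b\sum_{k\in\mathcal S}|\Omega_{ik}|=\frac{\lambda'}{\lambda b}(b-m_i)\le\min\Big\{\frac{\lambda'}\lambda,\ b-m_i\Big\}.$$
It follows that $\|\hat\beta_i-\beta_i^\star\|<b$, and so $\hat\beta_i\ne0$. $\square$
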